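# A Critical Scale for Approximating Gromov–Hausdorff Distances between Sampled Manifolds of Bounded Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shapes given as point clouds are often compared through the Gromov–Hausdorff distance. We ask how accurately this can be done in polynomial time when the shapes are smooth. Our shapes are closed connected Riemannian manifolds of fixed dimension $k\ge2$, with bounded sectional curvature, bounded diameter and injectivity radius at least $1$. They are given by approximate geodesic distances between sample points. We prove that, for suitable bounds, the distance has no polynomial time approximation scheme unless P = NP, even when both shapes are arbitrarily $C^\infty$-close to one fixed manifold. We then locate the onset of hardness among the scale dependent distances of Mémoli and Sapiro, in which the geodesic distance $d$ is replaced by $\sigma(1-e^{-d/\sigma})$. If $\sigma\le1/\log4$, an approximation scheme exists for all curvature and diameter bounds, up to an additive term proportional to the sampling error. For every larger $\sigma$ there are bounds for which none exists unless P = NP. The obstruction comes from the cut locus.

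## Notation

| Symbol | Meaning |
|---|---|
| $\mathcal M(k,K,D)$ | The class of shapes, Definition 1. |
| $\mathbb X,\mathbb Y,\hat d$ | Point clouds and their measured distances. |
| $f$, $W$ | $f(t)=\sigma(1-e^{-t/\sigma})$ and $W(t)=e^{t/\sigma}$. For $\sigma=\infty$, $f(t)=t$ and $W=1$. |
| $d^\sigma_{\mathcal{GH}}$, $\Delta$ | Gromov–Hausdorff distance at scale $\sigma$, and $\Delta=2d^\sigma_{\mathcal{GH}}(X,Y)$. |
| $\operatorname{dis}$, $\operatorname{dis}_\sigma$ | Distortion with respect to $d$ and to $f\circ d$. |
| $u_+$, $u_-$ | $\max(u,0)$ and $\max(-u,0)$. |

## 1 Introduction

A scanned object or a data manifold reaches us as a finite set of points, with estimates of the geodesic distances between them. To recognize such an object regardless of how it has been bent, Mémoli and Sapiro [15] proposed the Gromov–Hausdorff distance [5, 9],

$$d_{\mathcal{GH}}(X,Y)=\tfrac12\min_R\operatorname{dis}(R),\qquad \operatorname{dis}(R)=\sup_{(x,y),(x',y')\in R}|d_X(x,x')-d_Y(y,y')|.$$

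Here $R$ ranges over correspondences, that is, subsets of $X\times Y$ that project onto both factors. They also specified what a recognition procedure should deliver: a number $\mathcal L$, computable from the point clouds, with

$$A_1(d_{\mathcal{GH}}(X,Y)-\alpha)\le\mathcal L\le A_2(d_{\mathcal{GH}}(X,Y)+\beta),\tag{1}$$

where $\alpha$ and $\beta$ tend to zero as the samples are refined. They obtained $A_2/A_1=7$, with high probability, for a quantity defined by a search over subsets, and left its efficient computation open. Can the ratio $A_2/A_1$ be brought arbitrarily close to $1$ in polynomial time, for smooth shapes of controlled geometry?

For general finite metric spaces, and for trees, approximation within a factor below $3$ is NP-hard [1, 19]; see also [3]. Those reductions use spaces of unbounded combinatorial complexity and do not apply to a fixed class of smooth shapes. Constant factors are achievable for finite subsets of the line [14] and of the plane [13]. For surfaces and point clouds there are local optimization methods [4] and convex relaxations [20], without a guarantee of the form (1). Reconstructing a single manifold of bounded geometry from distances is studied in [7].

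There is a good reason to expect a positive answer. In a class of bounded geometry, any fixed additive accuracy is reached by exhaustive search on nets of bounded size. Only nearly isometric pairs remain, and for these the problem ought to linearize.

We show that the answer is nevertheless negative, and we determine how far the expectation is correct. For this we use a proposal from [15, §5.1.1]. Given $\sigma\in(0,\infty]$, let $d^\sigma_{\mathcal{GH}}(X,Y)$ be the Gromov–Hausdorff distance between $(X,f\circ d_X)$ and $(Y,f\circ d_Y)$, where $f(t)=\sigma(1-e^{-t/\sigma})$. The value $\sigma=\infty$ gives $d_{\mathcal{GH}}$. Throughout, $\sigma$ is fixed, and if it is finite its digits are assumed computable in polynomial time.

**Definition 1 (Shapes and samples)** *$\mathcal M(k,K,D)$ is the class of closed connected smooth Riemannian $k$-manifolds with $|\sec|\le K$, diameter at most $D$ and injectivity radius at least $1$. An $r$-sample of $X$ is a finite $r$-dense set $\mathbb X\subset X$, presented only through a symmetric nonnegative rational matrix $\hat d$ with $|\hat d-d_X|\le r$.*

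**Theorem 1** *Let $\sigma\le1/\log4$ and fix $k,K,D$. There are a constant $C$ and a deterministic algorithm which, given $\varepsilon\in(0,1)$, $r>0$ and $r$-samples of $X,Y\in\mathcal M(k,K,D)$, returns $\mathcal L$ with*

$$|\mathcal L-d^\sigma_{\mathcal{GH}}(X,Y)|\le\varepsilon\,d^\sigma_{\mathcal{GH}}(X,Y)+Cr.\tag{2}$$

*On inputs of size $m$ it runs in time $O(m^C)+\exp((2/\varepsilon)^C)$.*

**Theorem 2** *Let $1/\log4<\sigma\le\infty$ and $k\ge2$. There are $c\in(0,1)$ and a closed connected Riemannian $k$-manifold $(Z,g_Z)$, of injectivity radius greater than $1$, with the following property. For every $C^\infty$-neighborhood $\mathcal U$ of $g_Z$ and every $\theta_0>0$, it is NP-hard to distinguish*

$$d^\sigma_{\mathcal{GH}}(X,Y)\le\theta\qquad\text{from}\qquad d^\sigma_{\mathcal{GH}}(X,Y)\ge(1+c)\theta,$$

*given $\theta\in(0,\theta_0)$ and $\theta^2$-samples of two manifolds $X,Y$ whose metrics lie in $\mathcal U$.*

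*Consequently, for suitable $K$ and $D$, no polynomial time algorithm achieves (2) on $\mathcal M(k,K,D)$ with $\varepsilon=c/4$ and any constant $C$, unless P = NP.*

**Remark 1** By rescaling, the critical scale for an injectivity radius bound $i_0$ is $i_0/\log4$. It is sharp for the family of all classes: the bounds $K,D$ in Theorem 2 depend on $\sigma$. The constant $c$ is very small, and the exponent in Theorem 1 is large. We make no claim of practical efficiency.

Section 2 contains the geometric tools and explains the number $\log4$. Section 3 proves Theorem 1, Section 4 constructs the examples for Theorem 2, and Section 5 lists what remains open.

## 2 Theoretical Foundations

In Sections 2 and 3, all manifolds belong to $\mathcal M(k,K,D)$, and constants depend only on $k,K,D,\sigma$ unless stated otherwise. For $s,t\in[0,D]$ we have

$$\frac{|s-t|}{W(D)}\le|f(s)-f(t)|\le|s-t|,\qquad f(s)-f(t)=\frac{s-t}{W(t)}+O((s-t)^2).\tag{3}$$

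Thus, to first order, $\operatorname{dis}_\sigma\le\lambda$ means that a distance $\ell$ may change by at most $\lambda W(\ell)$. We begin with three standard facts and include their short proofs.

**Lemma 1** *Let $0<\ell=d(x,x')<1$ and $s=\min(\ell,1-\ell)$. Let $n,n'$ be the outward unit tangents at the ends of the shortest geodesic from $x$ to $x'$. For $|w|,|w'|\le1$,*

$$d(\exp_xw,\exp_{x'}w')=\ell+\langle n,w\rangle+\langle n',w'\rangle+O\big((|w|^2+|w'|^2)/s\big).$$

**Proof:** If $a=\exp_x(tu)$ with $|u|=1$ and $0<t\le1$, Toponogov's theorem gives

$$d(\exp_xw,a)\le t-\langle u,w\rangle+C|w|^2/t.\tag{4}$$

For the upper bound, apply (4) at both ends with $a$ the midpoint. For the lower bound, prolong the geodesic by $s/2$ at each end, to points $a,a'$. It is still shortest. Now apply (4) in the inequality $d(z,z')\ge\ell+s-d(z,a)-d(z',a')$. □

The next lemma is a form of distance coordinates; compare [9, 12].

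**Lemma 2** *There is $\eta_0>0$ such that every $\eta_0$-dense finite set $B\subset Y$ satisfies $d(y,y')\le2\max_{b\in B}|d(y,b)-d(y',b)|$ for all $y,y'\in Y$.*

**Proof:** Let $t=d(y,y')$. If $t\ge4\eta_0$, take $b$ within $\eta_0$ of $y$. Otherwise write $y'=\exp_y(tu)$. Fix $r_0$ so that exponential maps are $2$-bi-Lipschitz on balls of radius $2r_0$, and take $b$ within $\eta_0$ of $\exp_y(r_0u)$. By (4), $d(y',b)\le d(y,b)-t(1-O(\eta_0/r_0))$. Choose $\eta_0$ small. □

**Lemma 3** *For each $Z$ in the class there is $C_Z$ such that every map $\phi:Z\to Z$ lies within uniform distance $C_Z\operatorname{dis}(\phi)$ of an isometry.*

**Proof:** Otherwise there are maps $\phi_j$ at distance $t_j>0$ from the isometry group with $\operatorname{dis}(\phi_j)=o(t_j)$. By compactness $t_j\to0$, and we may assume that the identity is a nearest isometry. Put $v_j(x)=t_j^{-1}\exp_x^{-1}\phi_j(x)$. By Lemma 1,

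$$\langle n,v_j(x)\rangle+\langle n',v_j(x')\rangle\to0,$$

uniformly for $d(x,x')$ in compact subsets of $(0,1)$.

Pass to a subsequence converging on a fine finite net. Every point sees $k$ net points at distances in $(1/4,1/2)$ in uniformly independent directions. Hence $v_j$ converges uniformly to a field $v$. This field is smooth, since locally it solves a smooth invertible linear system. Its tangential component is constant along geodesics, so it is a Killing field. Its flow at time $t_j$ is an isometry within $o(t_j)$ of $\phi_j$, a contradiction. □

### 2.1 Intermezzo: The Number $\log4$

The two halves of a geodesic of length $\ell$ are together allowed an error $2\lambda W(\ell/2)$, while the whole geodesic is allowed $\lambda W(\ell)$. The constraint on the whole therefore follows from those on the halves exactly when $W(\ell)\ge4$. At or below the critical scale this covers every geodesic long enough to reach the cut locus. We need both sides of this observation in quantitative form.

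**Lemma 4**

1. *Let $\sigma\le1/\log4$, $3/4\le\ell_0\le1$, $\ell>\ell_0$ and $j=\lceil\ell/\ell_0\rceil$. Then $jW(\ell/j)\le2^{1-\ell_0}W(\ell)$.*
2. *Let $A=W(L)<4$, $c_0=(4-A)/8$ and $H_0(t)=\frac12(W(t)-W(L-t))$. Then $H_0(L)-H_0(0)=A-1$, and for $0\le t_1\le t_2\le L$,*
$$H_0(t_2)-H_0(t_1)+\tfrac12\le W(t_2-t_1)-c_0.$$

**Proof:** In part 1, $jW(\ell/j)/W(\ell)\le j\,4^{-\ell_0(j-1)^2/j}$. This equals $2^{1-\ell_0}$ for $j=2$, and is at most $j2^{1-j}<1$ for $j\ge3$.

In part 2, put $z=W(t_2-t_1)\in[1,A]$. The increment of $H_0$ is

$$\tfrac12(z-1)\big(W(t_1)+W(L-t_2)\big)\le\tfrac12(z-1)(1+A/z).$$

Subtracting the right side and $\frac12$ from $z$ leaves $(z^2-Az+A)/(2z)\ge(A-A^2/4)/(2A)=c_0$. □

### 2.2 From Intermediate Distances to All Distances

Lemma 1 is useless for very close pairs and for pairs near the cut locus. We now show that, at or below the critical scale, both kinds may be ignored. The proof uses Karcher's center of mass smoothing [11] and the stability of Euclidean near-isometries, which goes back to John [10].

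**Proposition 1** *Let $\sigma\le1/\log4$, let $\varepsilon>0$ be sufficiently small, and let $0<\delta\le\varepsilon^{20}$. Let $\phi:X\to Y$ be a Borel map with $\operatorname{dis}(\phi)\le\delta$ and $\delta$-dense image. Suppose that $\lambda\ge0$ and*

$$|d(\phi x,\phi x')-d(x,x')|\le\lambda W(d(x,x'))\quad\text{whenever}\quad\delta/\varepsilon\le d(x,x')\le1-\varepsilon.\tag{5}$$

*Then $\Delta\le\lambda+C\varepsilon\delta$.*

**Proof:** We may assume $\lambda\le\delta$. Put $\rho=\delta/\varepsilon^2$ and $R=\delta/\varepsilon^5$, so that $\rho^2/R=\varepsilon\delta$ and $R^2\le\varepsilon\delta$.

*Smoothing.* Let $\nu_x$ be normalized volume on $B(x,\rho)$, and let $\psi(x)$ minimize $y\mapsto\int d(y,\phi z)^2\,d\nu_x(z)$. The minimizer lies within $C\rho$ of $\phi(x)$, where this function is strictly convex. It is therefore unique, depends continuously on $x$, and satisfies

$$\int\exp_{\psi x}^{-1}(\phi z)\,d\nu_x(z)=0.\tag{6}$$

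Smooth a Borel approximate inverse of $\phi$ in the same way, obtaining a continuous $\psi':Y\to X$. The map $\psi\psi'$ moves points by at most $C\rho<1$, so it is homotopic to the identity. Its degree mod $2$ is $1$, and hence $\psi$ is onto.

*Local form.* Fix $x$ and use normal coordinates at $x$ and $\phi(x)$. On balls of radius $4R$ the metrics are Euclidean up to relative error $O(R^2)$. For $|z|,|z'|\le2R$, polarization gives

$$\langle\phi z,\phi z'\rangle=\langle z,z'\rangle+O(R\delta).$$

Thus the vectors $\phi(Re_i)/R$ lie within $O(\delta/R)$ of an orthonormal basis. After rotating that basis to $(e_i)$, the same identity gives $\phi(z)=z+v(z)$ with $|v|\le C\delta$.

For $|z|\le R$, the function minimized by $\psi(z)$ differs from its Euclidean counterpart by $O(R^4)$. Their minimizers differ by $O(R^2)$, so

$$\psi(z)=z+\bar v(z)+O(\varepsilon\delta),$$

where $\bar v(z)$ is the mean of $v$ on the Euclidean ball of radius $\rho$ about $z$. In particular $d(\psi x,\phi x)\le C\delta$, and $\operatorname{dis}(\psi)\le C\delta$.

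*Short pairs.* Let $\ell=d(x,x')\le1-2\varepsilon$. We claim that

$$|d(\psi x,\psi x')-\ell|\le\lambda W(\ell)+C\varepsilon\delta.\tag{7}$$

If $\ell\le2\delta/\varepsilon$, then $|\bar v(x')-\bar v(0)|\le C\delta\ell/\rho\le C\varepsilon\delta$, which suffices.

If $2\delta/\varepsilon\le\ell\le R$, put $u=x'/\ell$. For $|w|\le\rho$,

$$|\phi(x'+w)-\phi(w)|=\ell+\langle u,v(x'+w)-v(w)\rangle+O(\varepsilon\delta).$$

Apply (5) to these pairs and average over $w$. The same expansion for $\psi$ then gives (7).

If $\ell\ge R$, apply Lemma 1 at $(x,x')$ and at $(\psi x,\psi x')$, and integrate against $\nu_x\otimes\nu_{x'}$. The linear terms contribute $O(\rho^3)$ in $X$ and, by (6), zero in $Y$. So the means of $d(z,z')$ and $d(\phi z,\phi z')$ equal $\ell$ and $d(\psi x,\psi x')$ up to $O(\rho^2/R)$. Again (5) gives (7).

*Long pairs.* Let $\ell>1-2\varepsilon$, and take $j$ as in Lemma 4 with $\ell_0=1-3\varepsilon$. Cut a shortest geodesic from $x$ to $x'$ into $j$ equal parts. By (7),

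$$d(\psi x,\psi x')-\ell\le j\lambda W(\ell/j)+C\varepsilon\delta.$$

Next cut a shortest geodesic from $\psi x$ to $\psi x'$ into $j$ equal parts, and choose preimages of the division points, starting with $x$ and ending with $x'$. Consecutive preimages are at distance $\ell/j+O(\delta)\le1-2\varepsilon$. Hence (7) gives the same bound for $\ell-d(\psi x,\psi x')$.

By Lemma 4, (7) now holds for all pairs. The graph of $\psi$ is a correspondence, and (3) finishes the proof. □

## 3 Computational Foundations

We prove Theorem 1. It suffices to estimate $\Delta$ within $C(\varepsilon\Delta+r)$ for small $\varepsilon$, and then rescale $\varepsilon$.

### 3.1 A First Alignment

A maximal subset of an $r$-sample with $\hat d$-separation greater than $t+r$ can be found greedily. For $t\le1$ it has $O(t^{-k})$ points and is $(t+3r)$-dense. We call it a *$t$-net*. Let $B\subset\mathbb X$ be an $\eta_0/2$-net.

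For each of the $m^{O(1)}$ maps $\beta:B\to\mathbb Y$, define $\phi_\beta:\mathbb X\to\mathbb Y$ by choosing $\phi_\beta(x)$ to minimize

$$y\mapsto\max_{b\in B}|\hat d(x,b)-\hat d(y,\beta b)|.$$

For any $\phi:\mathbb X\to\mathbb Y$ put

$$E(\phi)=3r+\max_{x,x'}|\hat d(\phi x,\phi x')-\hat d(x,x')|+\max_y\min_x\hat d(y,\phi x),$$

and let $\delta=\min_\beta E(\phi_\beta)$. Since $E(\phi)$ bounds both the distortion of $\phi$ and the covering radius of its image, $\Delta+r\le C\delta$.

Rounding an optimal correspondence to the samples gives a map $\phi^*:\mathbb X\to\mathbb Y$ with $\operatorname{dis}_\sigma(\phi^*)\le\Delta+2r$ and $E(\phi^*)\le C(\Delta+r)$. Let $\beta^*=\phi^*|_B$. If $\Delta+r$ is below a suitable constant, then $\beta^*(B)$ is $\eta_0$-dense, and Lemma 2 gives

$$d(\phi_{\beta^*}x,\phi^*x)\le C(\Delta+r)\qquad\text{for all }x\in\mathbb X.$$

Otherwise this bound is trivial. Consequently, for a constant $C_1$,

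$$C^{-1}(\Delta+r)\le\delta\le C(\Delta+r),\qquad E(\phi_{\beta^*})\le C_1\delta,\qquad\hat d(\phi_{\beta^*}x,\phi^*x)\le C_1\delta.\tag{8}$$

**Remark 2** This step works for every $\sigma$. So on a fixed class some constant factor is always attainable, and Theorem 2 cannot hold with arbitrarily large $c$.

### 3.2 The Linear Program

If $\delta\ge\varepsilon^{21}$, try all correspondences between $\varepsilon^{22}$-nets of the two samples. This estimates $\Delta$ within $C(\varepsilon\delta+r)$, in the allowed time.

Assume now that $\delta<\varepsilon^{21}$. For each $\beta$ with $E(\phi_\beta)\le C_1\delta$, write $p_x=\phi_\beta(x)$ and solve the following linear program. The unknowns are $\lambda\ge0$ and, for each $x\in\mathbb X$, a probability vector $\mu_x$ on $\{y\in\mathbb Y:\hat d(y,p_x)\le C_1\delta\}$. Minimize $\lambda$ subject to

$$\Big|\sum_y\mu_x(y)\hat d(y,p_{x'})+\sum_{y'}\mu_{x'}(y')\hat d(p_x,y')-\hat d(p_x,p_{x'})-\hat d(x,x')\Big|\le\lambda W(\hat d(x,x'))\tag{9}$$

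for all pairs with $\delta/\varepsilon\le\hat d(x,x')\le1-\varepsilon$. Let $\lambda^*$ be the least value found, and return $\mathcal L=\lambda^*/2$. Rounding $W$ to relative accuracy $\varepsilon$ changes $\lambda^*$ by $O(\varepsilon\delta)$.

To analyze the program, associate with $(\mu_x)$ the map

$$\phi(x)=\exp_{p_x}\Big(\sum_y\mu_x(y)\exp_{p_x}^{-1}y\Big)\in Y.$$

The algorithm never computes this map. For the constrained pairs, Lemma 1 applies at $(p_x,p_{x'})$ with $s\ge\delta/(2\varepsilon)$. It shows that the expression inside the absolute value in (9) equals

$$d(\phi x,\phi x')-d(x,x')+O(\varepsilon\delta+r).\tag{10}$$

For $\beta=\beta^*$, the point masses at $\phi^*(x)$ are admissible by (8). Then (3) and (10) give $\lambda^*\le\Delta+C(\varepsilon\delta+r)$.

Conversely, take an optimal solution and extend $\phi$ to $X$ through nearest sample points. Its distortion and the covering radius of its image are at most $C_2\delta$, where we may take $C_2\ge4$. By (10), Proposition 1 applies with parameters $2\varepsilon$, $C_2\delta$ and $\lambda^*+C(\varepsilon\delta+r)$. It gives $\Delta\le\lambda^*+C(\varepsilon\delta+r)$. Together with (8), this proves Theorem 1. □

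## 4 Hard Examples

Fix $\sigma>1/\log4$ and a rational $L>1$ with $A=W(L)<4$. Let $c_0$ and $H_0$ be as in Lemma 4. We reduce from positive 1-in-3 SAT [8, 18], which asks whether a system of equations $t+t'+t''=1$ has a solution in $\{0,1\}$.

The idea is to take two copies of a surface and to shorten a geodesic segment in one of them by an amount close to the whole permitted error. A good correspondence must then displace the ends of the segment in a way that satisfies a linear inequality. However, the inequality is enforced only while the segment is a shortest path in the other copy. At the cut locus this proviso produces a disjunction.

We borrow the words *strut* and *cable* from tensegrity theory [16]. Encoding NP-hard problems by distance constraints goes back to Saxe [17].

### 4.1 A Fixed Graph

Let $\alpha_1,\alpha_2$ be the affine functions determined by

$$3\alpha_1(t)+4\alpha_2(t)=t,\qquad\alpha_1(t)+\alpha_2(t)=10^8(t-0.9).\tag{11}$$

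Put $\gamma_i=-10^{-9}\alpha_i'$, so that $\gamma_1\approx-0.4$ and $\gamma_2\approx0.3$. Put $m_1=2$, $m_2=3$ and $\mu_i=\sqrt{1+m_i^2}$.

We define a multigraph $G$, independent of the instance. Each vertex carries a copy of $\mathbb R^2$, whose origin we call its *center*. Each edge carries unit vectors $n,n'$ at its first and second ends. In the table, $i=1,2$.

| Edges | $n$ | $n'$ |
|---|---|---|
| $SS'$, five edges | angle $\vartheta+2\pi j/5$, $0\le j\le4$ | angle $4\pi j/5$ |
| $SR_1,\ SR_2,\ SR_3$ | $(1,0)$, $(0,1)$, $(1,1)/\sqrt2$ respectively | $(1,0)$ |
| $SP_i$ | $(\gamma_i,\sqrt{1-\gamma_i^2})$ | $(1,0)$ |
| $P_1P_2$, main | $(1,1)/\sqrt2$ | $(1,1)/\sqrt2$ |
| $P_1P_2$, rival | $(-1,1)/\sqrt2$ | $(-1,1)/\sqrt2$ |
| $B_iP_i$, main | $(0,1)$ | $(-m_i,1)/\mu_i$ |
| $B_iP_i$, rival | generic | $(m_i,1)/\mu_i$ |
| $B_iB_i'$, six main | angles $-10^\circ,-11^\circ,-12^\circ,190^\circ,191^\circ,192^\circ$ | the six angles $120^\circ j\pm10^\circ$, in any order |

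We also add finitely many rival edges $B_iB_i'$, so that every pair of unit vectors lies within $1/100$ radian, in each entry, of the pair $(n,n')$ of some rival. The free choices are made so that no two vectors at a vertex are equal or opposite.

### 4.2 A Fixed Surface

Call a geodesic segment *nearly shortest* if its length exceeds the distance between its ends by at most $1$.

**Lemma 5** *There is a closed connected surface $(M,g)$, containing a flat disc about the center of each vertex of $G$, with the following properties.*

1. *$M$ has curvature $\le0$, negative Euler characteristic, injectivity radius $>1$, and no isometry other than the identity.*
2. *Each edge $e$ is realized by a geodesic of length $L$, its axis, which leaves the two centers in the directions $-n,-n'$ and lies in the interior of a flat rectangle. For $x,x'$ near these centers, the straight segment in that rectangle has length $\ell_e(x,x')$, where*
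$$\ell_e(x,x')^2=(L+\langle n,x\rangle+\langle n',x'\rangle)^2+(\langle n^\perp,x\rangle+\langle n'^\perp,x'\rangle)^2.\tag{12}$$
*These segments, for the edges joining the two vertices, are the only geodesics of length at most $3L/2$ from $x$ to $x'$.*
3. *Suppose a nearly shortest geodesic is somewhere sufficiently close, in position and direction, to the axis of $e$. Then it meets the rectangle of $e$ in one segment. Wherever it comes close to another axis, it makes with that axis an angle bounded away from $0$ and $\pi$.*

**Proof:** Add a hub vertex, joined to the vertices of $G$ by auxiliary edges. At the hub their directions are equally spaced. At the other vertices choose their directions generically, with at least one in each gap between the old directions, and so that all resulting gaps are less than $\pi$. Then the prolongation of an edge of $G$ past a center is neither an edge direction nor the bisector of a gap.

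In the plane of each vertex, draw a strip of length $L/2$ and small half-width $\eta$ from the center in each edge direction, and take the union. Glue the two strips of each edge end to end, respecting orientations. This gives a flat surface $\Omega$ in which (12) holds. Its boundary is polygonal, and every corner has interior angle greater than $\pi$.

Join two copies of $\Omega$ by the flat cylinders $\partial\Omega\times[0,T]$, where $T$ is much larger than $L$ and $\operatorname{diam}\Omega$. The result is flat apart from cone points of angles $2\pi a$ with $a>1$. Replace a tiny neighborhood of each by a cap $dr^2+\varphi(r)^2d\theta^2$. Here $\varphi$ is smooth, equals $r$ on an initial interval, has $\varphi''>0$ on the next interval, and equals $a(r-r_0)$ afterwards. The resulting surface $M$ has curvature $\le0$ and is not flat.

Give the flat central discs of the caps distinct radii. An isometry must then fix the center of every cap. Three such centers at the hub form a small nondegenerate triangle, so the isometry is the identity.

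Collapsing the caps by $r\mapsto(r-r_0)_+$ and projecting the cylinders onto $\partial\Omega$ does not increase lengths. A closed geodesic of length at most $2L$ misses one copy of $\Omega$ together with its caps, so it projects to a noncontractible loop in the other copy. That loop traverses at least two edges. Hence the injectivity radius is at least $L-O(\eta)>1$. Likewise, a path of length at most $3L/2$ between points near adjacent centers projects to a path traversing just one edge. Since geodesics are unique in their homotopy classes, part 2 follows.

For part 3, prolong an axis past a center. It crosses the other axes transversally at that center, leaves $\Omega$ transversally away from the corners, and climbs a cylinder. If the caps are small, it meets none before reaching height $T-1$. Nearby geodesics do the same. A nearly shortest geodesic cannot then return to $\Omega$, by the choice of $T$. □

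### 4.3 Encoding an Instance

We introduce *nodes*, each placed at a vertex of $G$ and carrying an unknown vector $v\in\mathbb R^2$. A *link* $e$ joins two nodes $z,z'$ along an edge and has a constant $q_e$. With $n,n'$ the vectors of its edge, put

$$V_e=\langle n,v(z)\rangle+\langle n',v(z')\rangle.$$

A link is either a *strut*, expressing $V_e\ge q_e$, or a *cable*, expressing $V_e\le q_e$. We also write $\ell_e$ for the length function of its edge.

**Central nodes.** Place nodes $o,o',b_i,b_i'$ at $S,S',B_i,B_i'$. Join them by struts with $q_e=0$ along the five edges $SS'$ and along the main edges $B_iB_i'$. The five vectors $(n,n')$ of $SS'$ span $\mathbb R^4$ and sum to zero, so their struts force $v(o)=0$.

**Linear relations.** Let $z\ne z'$ be nodes at $S$, and let $n$ be the vector at $S$ of the edge $SR_j$. To impose $\langle n,v(z)-v(z')\rangle\ge q$, add a new node at $R_j$. Join it to $z$ by a strut with constant $q$, and to $z'$ by a cable with constant $0$. We can therefore compare first coordinates, second coordinates and coordinate sums of nodes at $S$.

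For each variable $t$, create two nodes at $S$. Require that they carry the same vector, of the form $10^9(t,0)$ with $t\ge0$. For each equation $t+t'+t''=1$, create four nodes with the vectors

$$10^9(0,t'),\qquad10^9(t,t'),\qquad10^9(0,t+t'),\qquad10^9(t'',t+t').$$

Each is determined by two equalities with earlier nodes, among them $o$. Require the coordinate sum of the last node to exceed that of $o$ by exactly $10^9$.

**Switches.** For each variable $t$, create nodes $p_1,p_2$ at $P_1,P_2$, and add the following links.

- Along $SP_i$, a strut from one copy of $t$ to $p_i$ and a cable from the other copy to $p_i$, both with constant $\alpha_i(0)$. They say that the first coordinate of $v(p_i)$ is $\alpha_i(t)$.
- A strut $b_ip_i$ along the main edge, with constant $0$.
- A cable $p_1p_2$ along the main edge, with constant $0$.

Let $N$ be a large upper bound for the number of nodes and links. From now on, asymptotic notation refers to $N\to\infty$, uniformly over instances.

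At each vertex, fix a line through the center that is transversal to all its edges in $G$. At $P_i$ take the second coordinate axis. Put the nodes on this line at distinct positions $j/N^2$, $0\le j\le N$, with the central nodes at the centers. Each link is now a straight segment in $M$, of length $L_e=L+o(1)$. By (12), parallel edges give equal lengths between its two nodes, so every link is a shortest geodesic.

### 4.4 Perturbing the Metric

Put

$$\rho=N^{-3},\qquad w=N^{-10},\qquad\delta=N^{-p},\qquad\tau=10^{-12}c_0,\qquad\kappa=\tau\delta,$$

where the integer $p\ge40$ will be chosen at the end. Let $\chi$ be smooth, even, equal to $1$ near $0$, nonincreasing on $[0,\infty)$, and zero outside $(-1,1)$.

Near a link $e$, use flat coordinates $(t,s)$ in which it is $[0,L_e]\times\{0\}$. Define

$$H_e(t)=\int_{[0,L_e]\cap(-\infty,t]}\Big(1-\chi\big(\tfrac u\rho\big)-\chi\big(\tfrac{u-L_e}\rho\big)\Big)H_0'(u)\,du-\tfrac12\chi\big(\tfrac t\rho\big)+\tfrac12\chi\big(\tfrac{t-L_e}\rho\big).$$

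By Lemma 4, $H_e(L_e)-H_e(0)=A+o(1)$. For $t_1\le t_2$, the increment $H_e(t_2)-H_e(t_1)$ lies in $[-\frac12,A+o(1)]$, and

$$H_e(t_2)-H_e(t_1)\le W(t_2-t_1)-c_0+o(1)\quad\text{unless }|t_1|\le\rho\text{ and }|t_2-L_e|\le\rho.\tag{13}$$

Let $A_e=A+\tau q_e$ for a strut and $A_e=A-\tau q_e$ for a cable. Then $|A_e-A|\le c_0/100$. Set

$$h_e=\frac{A_e}A\,\chi(s/w)H_e'(t),\qquad h_X=\sum_{\text{cables}}h_e,\qquad h_Y=\sum_{\text{struts}}h_e,$$

$$X=(M,(1-\delta h_X)^2g),\qquad Y=(M,(1-\delta h_Y)^2g).$$

We write $d$ for the distance of $g$, and "geodesic" always refers to $g$. A geodesic *follows* the link $e$ if it is a straight segment along the edge of $e$ whose ends lie within $2\rho$ of the two nodes.

**Lemma 6** *Let $\gamma$ be a nearly shortest geodesic of length $\ell$. After omitting at most one link, the sum of the integrals $\int_\gamma|h_e|$ is $o(1)$. For large $N$, every link $e$ satisfies:*

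1. *$\int_\gamma h_e\ge-W(\ell)+c_0/2$.*
2. *$\int_\gamma h_e\le W(\ell)-c_0/2$, unless $\gamma$ follows $e$.*
3. *If $\gamma$ follows $e$, then $\int_\gamma h_e\le A_e+o(1)$. Equality holds up to $o(1)$ when the ends of $\gamma$ lie within $O(\delta)$ of the nodes.*

*If $\gamma$ follows $e$, the omitted link can be taken to be $e$. If $\gamma$ runs along an edge between points within $o(1)$ of its centers, only a link of that edge need be omitted.*

**Proof:** Say that $\gamma$ *grazes* $e$ if it meets the support of $h_e$ at an angle at most $\sqrt w$ with the link. There are $O(1)$ passages of $\gamma$ through each rectangle that meet this support. A non-grazing passage contributes $O(\sqrt w/\rho)=O(N^{-2})$. So all non-grazing passages together contribute $o(1)$.

The line of a grazing passage stays within $O(N^{-5})$ of the entire link. Distinct links of one edge are transversally separated, at one end at least, by a constant times $N^{-2}$. Together with Lemma 5(3), this shows that $\gamma$ grazes at most one link. The same argument gives the last two assertions.

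Suppose $\gamma$ grazes $e$. In the rectangle it is the graph of an affine function $s(t)$ on an interval $[t_1,t_2]$. For $0<z<1$, the set where $\chi(s(t)/w)>z$ is an interval, with ends $a_z\le b_z$, or is empty and contributes nothing below. Hence

$$\int_\gamma h_e=(1+o(1))\frac{A_e}A\int_0^1\big(H_e(b_z)-H_e(a_z)\big)\,dz.$$

This proves parts 1 and 3.

For part 2, by (13) it suffices to show that the levels $z$ with $|a_z|\le\rho$ and $|b_z-L_e|\le\rho$ have measure $o(1)$. If one such level exists, then $s'=O(w)$, so $t\mapsto\chi(s(t)/w)$ is $O(1)$-Lipschitz. Since $\gamma$ does not follow $e$, we may assume by symmetry that $|t_1|>\rho$. Every such level then has $a_z>t_1$, and hence $z=\chi(s(a_z)/w)$. These values form a set of measure $O(\rho)$. □

**Lemma 7** *Uniformly in $x,x'$,*

$$d_X(x,x')=\min_\gamma\Big(|\gamma|-\delta\int_\gamma h_X\Big)+o(\delta),$$

*where $\gamma$ ranges over the nearly shortest geodesics from $x$ to $x'$. The same holds for $Y$. In particular, $d_X$ and $d_Y$ equal $d+O(\delta)$.*

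**Proof:** The upper bound is immediate. For the lower bound, note that $|h_X|=O(N^4)$ and $|\nabla h_X|=O(N^{14})$. An $X$-shortest curve $\zeta$ has $g$-length at most $d(x,x')+O(\delta N^4)$. Let $\gamma$ be the homotopic geodesic, so that $|\gamma|\le|\zeta|$. The universal cover is CAT(0), so the constant speed parametrizations of $\zeta$ and $\gamma$ stay within $O(\sqrt{\delta N^4})=O(N^{-18})$ of each other. Thus $\int_\zeta h_X=\int_\gamma h_X+o(1)$. The last assertion follows from Lemma 6. □

### 4.5 Detecting Satisfiable Instances

**Proposition 2** *If the instance is satisfiable, then $\Delta\le(1+o(1))\delta$.*

**Proof:** For each node $z$ we shall define a continuous field $v_z:\mathbb R^2\to\mathbb R^2$, bounded by $10^{10}$. Within distance $3\rho$ of $z$, set

$$\phi(z+\kappa\xi)=z+\kappa\xi+\kappa v_z(\xi).$$

Cut off the displacement continuously so that $\phi$ is the identity outside the disjoint discs of radius $4\rho$ about the nodes. Then $\phi$ moves points by at most $c_0\delta/100$. It is homotopic to the identity, and hence onto.

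*Reduction to the links.* Let $y=\phi x$ and $y'=\phi x'$. Take a geodesic attaining the minimum in Lemma 7 for $d_Y(y,y')$, and compare it with the nearby geodesic from $x$ to $x'$. Their lengths differ by at most $c_0\delta/50$. They stay within $O(\delta)$ of each other, so their integrals of $h_X$ differ by $o(1)$. Lemma 6 therefore gives

$$d_X(x,x')-d_Y(y,y')\le\delta W(d(x,x')),$$

unless the first geodesic follows a strut $e$.

In that case put $\Pi_e=(\ell_e-d)/\kappa\ge0$, and evaluate $V_e$ on the values of the fields at $x,x'$. No edge parallel to the edge of a strut carries a cable, so $d_X(x,x')\le d(x,x')+o(\delta)$. Also $\ell_e(y,y')=\ell_e(x,x')+\kappa V_e+o(\delta)$. Thus

$$d_X(x,x')-d_Y(y,y')\le\delta A-\kappa\big(V_e-q_e+\Pi_e(x,x')\big)+o(\delta),$$

and here $A=W(d(x,x'))+o(1)$. The opposite difference is treated in the same way, with cables in place of struts. By (3), it remains to arrange

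$$V_e+\Pi_e(x,x')\ge q_e\ \text{ for struts},\qquad V_e-\Pi_e(y,y')\le q_e\ \text{ for cables},\tag{14}$$

whenever $x,x'$ lie within $3\rho$ of the nodes of $e$.

*The fields.* Fix a satisfying assignment. At nodes of $S,S',R_j$, use the constant vectors intended in §4.3. At the switch nodes of a variable $t$, put

$$v_{p_i}(\xi)=\big(\alpha_i(t),\ m_i\alpha_i(t)-\beta(\xi_1)\big),\qquad\beta(u)=\min(1,10^{-6}u_-).$$

All links incident to $S$ then satisfy (14).

Let $\omega(s)=\min(20,10^{-4}s)$. Let $J(\xi)$ be $-2\xi_1/|\xi|$, truncated to $[-1,1]$. For each main edge $e$ of $B_iB_i'$, let $\chi_e$ be a continuous $[0,1]$-valued function of direction, equal to $1$ within $4^\circ$ of $-n_e'$ and zero beyond $8^\circ$. These functions have disjoint supports. Put

$$v_{b_i}(\xi)=\omega(|\xi|)\big(J(\xi),\tfrac1{20}\big),\qquad v_{b_i'}(\xi)=1.1\,\omega(|\xi|)\sum_e\chi_e(\xi)\,n_e',$$

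with value zero at $\xi=0$.

*The struts $b_ib_i'$.* Let $\xi,\xi'$ be the scaled offsets of $x,x'$. The six vectors $n_e'$ make angles of at most $140^\circ$ with one another. So we always have

$$\langle n_e,v_{b_i}(\xi)\rangle\ge-1.01\,\omega(|\xi|),\qquad\langle n_e',v_{b_i'}(\xi')\rangle\ge-0.85\,\omega(|\xi'|).$$

The first coefficient improves to $+0.96$ if $\xi$ is within $4^\circ$ of $-n_e$. The second improves to $+1.1$ if $\xi'$ is within $4^\circ$ of $-n_e'$. Since $\omega$ is nondecreasing, $V_e\ge0$ whenever the longer offset lies in its cone.

Otherwise let $R=\max(|\xi|,|\xi'|)$, and choose a rival whose vectors approximate the directions of $-\xi$ and $-\xi'$. Comparison with this rival gives

$$\Pi_e\ge(1-\cos4^\circ-10^{-4}-o(1))R\ge10^{-3}R.$$

As $V_e\ge-3\cdot10^{-4}R$, (14) holds.

*The struts $b_ip_i$.* Let $\xi$ be the scaled offset at $b_i$, and let $u$ be the first coordinate of the scaled offset at $p_i$. Then

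$$V_e=\min(1,5\cdot10^{-6}|\xi|)-\beta(u)/\mu_i,$$

which is nonnegative if $|\xi|\ge u_-/4$. For $\xi=0$, (12) gives $\Pi_e=(2m_i/\mu_i+o(1))u_-\ge u_-$. Hence $\Pi_e\ge u_--2|\xi|$ in general. If $|\xi|<u_-/4$, it follows that $\Pi_e\ge u_-/2\ge\beta(u)$, and (14) holds again.

*The cables $p_1p_2$.* Let $u_1,u_2$ be the first coordinates of the two scaled offsets. By (11) and (12),

$$V_e=\frac{t-\beta(u_1)-\beta(u_2)}{\sqrt2},\qquad\Pi_e(y,y')=(\sqrt2+o(1))\big(u_1+u_2+10^8(t-0.9)\big)_+.$$

If $t=0$, or if some $u_i\le-10^6$, then $V_e\le0$. In the remaining case $\Pi_e\ge8\cdot10^6>V_e$. □

### 4.6 Rejecting Unsatisfiable Instances

To cover all dimensions, let $F$ be a fixed flat $(k-2)$-torus of injectivity radius greater than $1$, or a point if $k=2$. Put $Z=M\times F$.

**Proposition 3** *There is $c_1\in(0,1)$, independent of $p$ and $N$, such that for large $N$ the inequality*

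$$2d^\sigma_{\mathcal{GH}}(X\times F,Y\times F)\le(1+c_1)\delta$$

*implies that the instance is satisfiable.*

**Proof:** Let $c_1=\epsilon\tau/A$, where $\epsilon>0$ is a small constant chosen below. Select a map $\Phi$ whose graph lies in an optimal correspondence. By (3) and Lemma 7, its distortion as a map $Z\to Z$ is $O(\delta)$. By Lemma 3, it lies within $O(\delta)$ of an isometry of $Z$.

The parallel vector fields of $Z$ span exactly the directions of $F$, since $M$ has negative Euler characteristic. So every isometry of $Z$ is a product, and its first factor is the identity.

Restrict $\Phi$ to one slice $M\times\{*\}$, and let $\phi$ be its $M$-component. Then $\phi$ moves points by $O(\delta)$. The $F$-component varies by $O(\delta)$, which affects distances near $L$ only by $O(\delta^2)$. Thus the nodes $z,z'$ of every link satisfy

$$|d_X(z,z')-d_Y(\phi z,\phi z')|\le\delta A+\epsilon\kappa+o(\delta).\tag{15}$$

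Put $v(z)=(\phi z-z)/\kappa$. These vectors are uniformly bounded.

A strut $e$ is a shortest geodesic, so Lemmas 6 and 7 give

$$d_X(z,z')=L_e+o(\delta),\qquad d_Y(\phi z,\phi z')\le L_e+\kappa V_e-\delta A_e+o(\delta).$$

By (15), $V_e\ge q_e-2\epsilon$.

Symmetrically, a cable satisfies $V_e\le q_e+2\epsilon$, provided that its edge gives a shortest geodesic between $\phi z$ and $\phi z'$. This proviso is automatic except for the cables $p_1p_2$. For those, write $v(p_i)=(a_i,a_i')$. By (12), the proviso holds exactly when $a_1+a_2\le0$.

We now decode. Each deduction uses a bounded number of inequalities, so the constants in $O(\epsilon)$ depend only on $G$.

The struts $oo'$ give $v(o)=O(\epsilon)$. Define the value of a variable $t$ as $10^{-9}$ times the first coordinate at its first node. The linear relations give

$$t\ge-O(\epsilon),\qquad a_i=\alpha_i(t)+O(\epsilon),$$

and $t+t'+t''=1+O(\epsilon)$ for every equation of the instance.

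For the six struts $b_ib_i'$, the vectors $n'$ sum to zero and the vectors $n$ sum to a negative multiple of $(0,1)$. Adding their inequalities shows that the second coordinate of $v(b_i)$ is at most $O(\epsilon)$. The strut $b_ip_i$ then gives $a_i'\ge m_ia_i-O(\epsilon)$.

If $a_1+a_2>0$, then $t\ge0.9-O(\epsilon)$ by (11). Otherwise the cable $p_1p_2$ is enforced, and

$$t=3a_1+4a_2+O(\epsilon)\le a_1+a_1'+a_2+a_2'+O(\epsilon)\le O(\epsilon).$$

For small $\epsilon$, every variable therefore lies in $[-0.01,0.01]$ or in $[0.89,\infty)$, and every equation holds within $0.01$. So each equation contains exactly one large variable. Setting the large variables to $1$ and the others to $0$ solves the instance. □

### 4.7 Proof of Theorem 2

For fixed $z$, the derivative of $t\mapsto f(\sqrt{t^2+z^2})$ lies between $0$ and $f'(t)$. Hence taking the product of a correspondence with the identity of $F$ does not increase $\operatorname{dis}_\sigma$, and Proposition 2 holds for $X\times F$ and $Y\times F$. Choose a rational $c\in(0,c_1/3]$ and put $\theta=(1+c)\delta/2$. For large $N$, Propositions 2 and 3 give the asserted gap, and $\theta<\theta_0$.

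The neighborhood $\mathcal U$ contains a $C^s$-ball about $g_Z$ for some $s\ge2$. The $C^s$-norms of $h_X$ and $h_Y$ are polynomial in $N$. So both product metrics lie in $\mathcal U$ if the fixed exponent $p$ is large enough.

The fixed data can be chosen so that, in a finite atlas, the metric coefficients are computable in polynomial time to any inverse polynomial accuracy. A coordinate grid gives $\theta^2$-dense sets of polynomial size. The metrics are uniformly $C^2$, so their distances are computable within $\theta^2$ by shortest paths in a neighborhood graph on a polynomially finer grid; compare [2]. The reduction therefore takes polynomial time.

Finally, the injectivity radius is continuous in the $C^2$ topology [6]. Thus a small $\mathcal U$ is contained in one class $\mathcal M(k,K,D)$. An estimate (2) with $\varepsilon=c/4$ and $r=\theta^2$ is at most $(1+c/4)\theta+C\theta^2$ in the first case, and at least $(1+c/2)\theta-C\theta^2$ in the second. For small $\theta_0$ it distinguishes them. □

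## 5 Extensions and Conclusions

### 5.1 Extensions

We have not determined the best ratio attainable in (1) for the ordinary Gromov–Hausdorff distance. On the classes of Theorem 2 it is finite by Remark 2, and it is bounded away from $1$ unless P = NP.

The surface $M$ has large genus and, being closed and nonpositively curved, is not a smooth surface in $\mathbb R^3$. We do not know whether Theorem 2 holds for spheres or for surfaces of bounded geometry in $\mathbb R^3$. The construction also uses exact ties among many geodesics. It leaves open whether an approximation scheme exists near a generic metric.

### 5.2 Conclusions

Smoothness and bounded geometry do not suffice for an approximation scheme for the Gromov–Hausdorff distance, unless P = NP. The scale dependent distances of [15] do admit one, up to the sampling error, when $\sigma\le i_0/\log4$. At these scales the constraints from geodesics that reach the cut locus follow from shorter ones, and the comparison of nearly isometric shapes reduces to linear programming. At every larger scale there are shapes on which those constraints encode Boolean choices.
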